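# A Short Proof of Asymptotic Normality for Distributed Online Estimation of Spiked Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Hu, Zhang and Li (2026) estimate spiked eigenvalues from distributed data streams by correcting local Rayleigh statistics and averaging them with adaptive weights. We give an elementary proof of their central limit theorem. Observations are added one at a time while the spectral parameter moves so that the resolvent is nearly a martingale. This yields the attenuation law without a limiting spectral distribution, a local law or a determinantal equation. The proof needs $4+\epsilon$ moments, covers general memory profiles and allows any initial frame. We make the required regularity of the schedule explicit, and show by examples that the original statement needs two corrections.

**MSC2020 subject classifications:** Primary 62H25; secondary 62E20, 60B20.

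## 1 Introduction

Suppose that several trading venues or sensor stations observe one high-dimensional process at different rates. A server must report the leading covariance eigenvalues, with error bars, from a few numbers per site and round. Yan, Hu, Zhang and Li (2026), cited below as YHZL, propose a procedure for this task. Each node measures the variance of a fresh batch along its current eigenvector estimates and removes the bias by inverting a transfer map. The server keeps an adaptively weighted average of the results. Their main result, Theorem 5, states that this average is asymptotically normal.

For a static sample the bias is well understood (Paul, 2007; Lee, Zou and Wright, 2010; Benaych-Georges and Nadakuditi, 2011). However, the streaming theorem needs it with a rate and for unequally weighted observations. The proof in YHZL, the only one we know, combines a weighted Marčenko–Pastur law, theorems excluding eigenvalues outside its support, an adapted isotropic local law, a determinantal equation and two integral inequalities.

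Another line of work builds the matrix by rank-one updates. The barrier method of Batson, Spielman and Srivastava (2012) was randomized by Srivastava and Vershynin (2013) and made sharp by Chafaï and Tikhomirov (2018). Cheng and Montanari (2024) turn a ridge resolvent into an approximate martingale by adjusting a parameter after each observation. This is a discrete relative of the method of characteristics (von Soosten and Warzel, 2019; Ma and Misiakiewicz, 2026).

We adapt these two devices to a weighted stream. The barrier keeps a deterministic path above the spectrum, and along that path the resolvent stays close to its initial value $mI$. The transfer map is then a ratio of finite sums, whose monotonicity is immediate. The only random matrix result we quote is a crude bound on an expected norm, used for the drift of the population.

We also prove two steps that the original argument takes for granted. The iteration must find each eigenvector from its initial frame (Lemma 8), and the adaptive weights must permit a random normalization (Lemma 7).

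Sections 2 and 3 describe the model and the estimator. Section 4 states the results and compares the hypotheses with those of YHZL. Section 5 concludes, and the appendices contain the proofs.

## 2 Model Setup and Problem Formulation

For each dimension $p$ the procedure runs for $t=t(p)$ rounds, and limits are taken as $p\to\infty$. The positive constants $c,C$ do not depend on $p$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

There are $L$ nodes and $k$ spikes, both fixed. In round $s$, each node $\ell$ of a nonempty active set $\mathcal A_s$ receives $n_s^\ell$ observations $X=\Sigma_s^{1/2}z$, where
$$\Sigma_s=\sigma_s^2I+\sum_{j\le k}\lambda_{s,j}v_{s,j}v_{s,j}^\top$$
and the $v_{s,j}$ are orthonormal. Let $\hat S_{\ell,s}$ be the batch average of $XX^\top$, and let $\mathcal F_s$ be generated by the data up to round $s$.

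## 3 Methodology

An active node updates
$$S_{\ell,s}=(1-\alpha_s)S_{\ell,s-1}+\alpha_s\hat S_{\ell,s},\qquad U_{\ell,s}=\operatorname{QR}(S_{\ell,s}U_{\ell,s-1})\in\mathbb R^{p\times k}.$$
An inactive node changes nothing. Unrolling gives $S_{\ell,t}=\pi^\ell_{0,t}S_{\ell,0}+\sum_s\pi^\ell_{s,t}\hat S_{\ell,s}$, so an observation from round $s$ has weight $\pi^\ell_{s,t}/n_s^\ell$.

For observation weights $w_1,\dots,w_M$ and $0<m<1/(p\max w_i)$, put
$$d_i=\frac{w_i}{1-pw_im},\qquad x=\frac1m+\sum_i d_i,\qquad g=m\sum_i d_i,\qquad \kappa=pm^2\sum_i d_i^2 .$$
As functions of $m$, these satisfy
$$mx=1+g,\qquad m^2x'=\kappa-1,\qquad mg'=g+\kappa. \tag{1}$$
Let $m_*$ solve $\kappa=1$, and put $\lambda^{\mathrm c}=1/g(m_*)$. The transfer map at unit noise level is
$$\chi(\lambda)=\frac{1+g}{g+\kappa}=\frac{x}{g'}\quad\text{at the point where } g(m)=\frac1\lambda,\qquad \lambda\ge\lambda^{\mathrm c}. \tag{2}$$
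On $(0,m_*]$ the function $x$ decreases, while $g$ and $g'$ increase. So $\chi$ is an increasing bijection onto $[1,\infty)$. Equal weights give $\chi(\lambda)=\lambda(\lambda+1)/(\lambda+p/M)$.

This is the map of YHZL. Indeed, $x$ inverts the Cauchy transform of the weighted Marčenko–Pastur law (Silverstein and Choi, 1995). Their outlier location is therefore $\Phi(\lambda)=x(m)$, and (1) turns their expression $1+\lambda(\lambda+1)\Phi'/\Phi$ into (2). Our proofs use only (2).

Let $\chi_{\ell,s}$ be the map for the weights of $S_{\ell,s-1}$, and let $u_j$ be column $j$ of $U_{\ell,s-1}$. The node computes
$$r_j=u_j^\top\hat S_{\ell,s}u_j,\qquad \check\sigma^2=\frac{\operatorname{tr}\hat S_{\ell,s}-\sum_jr_j}{p-k},\qquad \check\lambda_{\ell,s,j}=\check\sigma^2\chi_{\ell,s}^{-1}\bigl(1\vee r_j/\check\sigma^2\bigr).$$
If $\check\sigma^2=0$ or the node has no earlier data, set $\check\lambda_{\ell,s,j}=r_j$. Suppressing $j$, the fluctuation metric and the global estimate are
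$$V_{\ell,s}=(1-\eta_s)V_{\ell,s-1}+\eta_s\bigl[(1-\rho)(\check\lambda_{\ell,s}-\check\lambda_{\ell,s-1})^2+\rho(\check\lambda_{\ell,s}-\tilde\lambda_{s-1})^2\bigr],$$
$$\tilde\lambda_s=(1-\beta_s)\tilde\lambda_{s-1}+\beta_s\sum_{\ell\in\mathcal A_s}\omega_{\ell,s}\check\lambda_{\ell,s}.$$
The weights $\omega_{\ell,s}$ sum to one and are proportional to $\exp\{-\tilde\tau_s\operatorname{clip}(V_{\ell,s-1}/\bar V_{s-1})\}$, where $\bar V_{s-1}$ is the mean over $\mathcal A_s$.

The step sizes lie in $(0,1]$, the temperatures $\tilde\tau_s$ are bounded, and $\rho\in(0,1)$ and the clipping interval are fixed. The initial values $S_{\ell,0}\succeq0$, $V_{\ell,0}>0$ and $\tilde\lambda_0$ are bounded. The orthonormal frames $U_{\ell,0}$ are arbitrary.

## 4 Theoretical Results

Section 4.1 treats one node, and Section 4.2 treats the server. Put
$$\varrho_{s,t}=\prod_{s<s'\le t}(1-\beta_{s'}),\qquad \gamma_s=\varrho_{s,t}\beta_s,\qquad \frac1{\mathsf N}=\sum_{s\le t}\frac{\gamma_s^2}{\sum_{\ell\in\mathcal A_s}n_s^\ell}.$$

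**Assumption 1.** All entries of all vectors $z$ are independent. They have mean $0$, variance $1$, fourth moment $3+K_4>1$, and uniformly bounded moments of order $2q$ for some $q\in(2,4]$.

**Assumption 2.** The numbers $\sigma_s^2$, $\lambda_{s,j}$ and $\lambda_{s,j}-\lambda_{s,j+1}$ lie in $[c,C]$, and $\max_{s,j}\|v_{s,j}\|_\infty\to0$. For the weights of each $S_{\ell,t}$, we have $\lambda_{t,k}\ge(1+c)\sigma_t^2\lambda^{\mathrm c}$.

**Assumption 3.** The active sets, batch sizes and tuning sequences are deterministic. On a final window of rounds $\mathcal I=(t_0,t]$ we have, uniformly,
$$n_s^\ell\asymp n,\qquad \alpha_s\asymp n/p,\qquad \beta_s\asymp\beta,\qquad \eta_s\asymp\eta\to0,$$
where $\beta$ is constant or tends to zero. Moreover $\beta|\mathcal I|\gg\log p$ and $n|\mathcal I|\ll p$. Each node is active at least $\log^3p$ times in each quarter of $\mathcal I$.

**Assumption 4.** For some $s_*\in\mathcal I$, with $\Sigma=\Sigma_{s_*}$,
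$$\sqrt{\mathsf N}\Bigl(\sqrt{n/p}+\frac1n+\Delta\Bigr)\to0,\qquad \Delta:=\max_\ell\Bigl\{\pi^\ell_{0,t}+\sum_{s\le t}\pi^\ell_{s,t}\Bigl(1+\frac p{n_s^\ell}\Bigr)\|\Sigma_s-\Sigma\|\Bigr\}.$$

**Remark 1** (Comparison of hypotheses). Assumptions 1 and 2 come from Assumptions 1 and 3–5 of YHZL, with the margin above the threshold that their proofs use. Assumption 4 comes from their Assumption 14(ii)–(iii), with maxima taken over all nodes. For constant $\beta$, take $s_*=t$. For $\beta\to0$, the mean of $\Delta$ over the last $1/\beta$ choices of $s_*$ is at most a constant times their drift term $\sum_s\gamma_s\max_\ell\Delta_{\ell,s}$. We do not need their conditions on the initial frame, on noise eigenvectors or on convergence of the weight profile.

Assumption 3 specifies the asymptotic regime, which cannot be copied literally. With one value of $p$ throughout a run, their Assumptions 7 and 8 give $\sum_{s\le t}\alpha_s\le C\sum_{s\le t}n_s^\ell/p=O(1)$, yet this sum is required to diverge. We therefore constrain only a final window. The condition on $n_s^\ell$ corresponds to their Assumptions 11 and 13, and $\alpha_s\asymp n/p$ is the relation in their Remark 3.

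The comparability of the $\beta_s$ and $\eta_s$, and the activation condition, are not among their numbered assumptions. Their proofs make similar provisos (Lemma 3, Steps 1 and 4; Theorem 5, Step 3). Assumption 4 forces $n/\beta=o(p^{2/3})$, so the last $p^{1/4}/\beta$ rounds have an admissible length. These extra conditions thus hold for the power-law schedule of their Remark 3 with constant $\beta$ and power-law $\eta_s$. By conditioning, they also allow independent activation with a fixed probability.

Let $t_1<t_2<t_3$ divide $\mathcal I$ into quarters. The assumptions give $\sum_{\mathcal I}\alpha_s\to0$, so observations received in $\mathcal I$ have weights $\asymp1/p$. Over each quarter, $\prod(1-\beta_s)$ is smaller than any power of $1/p$. It follows that
$$\mathsf N\asymp n/\beta,\qquad 1\ll n\ll\sqrt p,\qquad \mathsf N\ll p,\qquad \max_{s\in\mathcal I}\|\Sigma_s-\Sigma\|\le C\Delta=o(\mathsf N^{-1/2}). \tag{3}$$

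The procedure is equivariant under rescaling, so in the lemmas and proofs we take $\Sigma=I+\sum_j\lambda_jv_jv_j^\top$. For $a=1,2$, we write $Y=o_a(b)$ if $\|Y1_{\mathcal E}\|_{L^a}=o(b)$ uniformly in the round. Here $\mathcal E$ is a single event of probability tending to one, which we shrink finitely many times.

### 4.1 Local Spectral Inference

Fix a node. List its vectors $z_1,\dots,z_M$ in order of arrival, with their weights $w_i$ in $S_{\ell,t}$, and put
$$A_i=\sum_{h\le i}w_hz_hz_h^\top .$$
A subscript $i$ on $x,g,\kappa,\chi$ restricts the sums to $h\le i$. Call $i$ *late* if it is the number of observations received by the end of some round in $[t_0,t]$. Rescaling all weights leaves (2) unchanged, so each $\chi_{\ell,s}$ with $s\in\mathcal I$ equals $\chi_i$ for a late $i$. Let $m_{i,j}$ solve $g_i(m)=1/\lambda_j$, and put $\Phi_j=x_M(m_{M,j})$.

**Lemma 1** (Scalar estimates). *There are $m^\circ<m^+$ with $m^+\asymp m^+-m^\circ\asymp1$ such that $1-pw_im\ge c$ and $x_i'(m)\le-c$ for all $i$ and all $m\le m^+$. Also $\Phi_j-\Phi_{j+1}\ge c$.*

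*For late $i$ we have $m_{i,j}\in[c,m^\circ]$, $x_i(m_{i,j})=\Phi_j+o(1)$ and $\chi_i'(\lambda_j)\asymp1$. For $r\ge0$, $\sigma^2>0$ and $y=r-\chi_i(\lambda_j)$,*
$$\Bigl|\sigma^2\chi_i^{-1}(1\vee r/\sigma^2)-\lambda_j-\frac{y}{\chi_i'(\lambda_j)}\Bigr|\le C\bigl\{\min(|y|,y^2)+|\sigma^2-1|\bigr\}. \tag{4}$$

**Lemma 2** (Barrier). $\max_i\{\|A_i\|-x_i(m^+)\}\le o_{\mathbb P}(1)$.

By these lemmas, for a small $c$ the events
$$G_i=\{\|A_h\|\le x_h(m^\circ)-c\text{ for all }h\le i\}$$
satisfy $\mathbb P(G_M)\to1$. We take $\mathcal E\subset G_M$. The next lemma is the main step.

**Lemma 3** (Resolvent martingale). *Let $m\in[c,m^\circ]$ and $R_i=(x_i(m)-A_i)^{-1}$. For every $i$ and every deterministic matrix $H$ of trace norm at most one, the variables*
$$1_{G_i}\operatorname{tr}H(R_i-m)\qquad\text{and}\qquad 1_{G_i}\operatorname{tr}H\Bigl(R_i^2-\frac{m^2}{1-\kappa_i}\Bigr)$$
*have $L^q$ norm at most $Cp^{-1/2}$.*

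Write $\mu_{s,j}$ and $\hat u_{s,j}$ for the ordered eigenvalues and unit eigenvectors of $S_{\ell,s}$.

**Lemma 4** (Attenuation law). *On $\mathcal E$, for all $s\in[t_0,t]$,*
$$\mu_{s,j}=\Phi_j+o(1)\quad(j\le k),\qquad \mu_{s,k+1}\le\Phi_k-c. \tag{5}$$
*If $i$ observations have arrived by round $s$, then for distinct $j,l\le k$,*
$$\hat u_{s,j}^\top\Sigma\hat u_{s,j}=\chi_i(\lambda_j)+o_2(\mathsf N^{-1/2}),\qquad \hat u_{s,j}^\top\Sigma\hat u_{s,l}=o_2(1),\qquad \|\Sigma^{1/2}\hat u_{s,j}\|_\infty=o_2(1). \tag{6}$$

**Lemma 5** (Tracking). *For $s\ge t_1$, column $j$ of $U_{\ell,s}$ equals $\pm\hat u_{s,j}+o_2(\mathsf N^{-1/2})$.*

### 4.2 Aggregation and Asymptotic Inference

Define
$$\vartheta^2_{\ell,s,j}=2\sigma_s^4\,\frac{\chi_{\ell,s}(\lambda_{s,j}/\sigma_s^2)^2}{\chi_{\ell,s}'(\lambda_{s,j}/\sigma_s^2)^2},\qquad \mathsf v_j^2=\sum_{s\in\mathcal I}\gamma_s^2\sum_{\ell\in\mathcal A_s}\frac{\omega_{\ell,s,j}^2\vartheta_{\ell,s,j}^2}{n_s^\ell}.$$
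Rounds before $\mathcal I$ are omitted because their weight is negligible and $\vartheta$ may be undefined there. Put
$$e_{\ell,s,j}=\frac{u_j^\top(\hat S_{\ell,s}-\Sigma_s)u_j}{\chi_{\ell,s}'(\lambda_j)},\qquad \mathcal M_{s,j}=\sum_{t_1<s'\le s}\varrho_{s',s}\beta_{s'}\sum_{\ell\in\mathcal A_{s'}}\omega_{\ell,s',j}e_{\ell,s',j}.$$

**Lemma 6** (Linear representation). *For $s>t_1$,*
$$n_s^\ell\,\mathbb E[e_{\ell,s,j}e_{\ell,s,l}\mid\mathcal F_{s-1}]=\vartheta^2_{\ell,s,j}1\{j=l\}+o_1(1). \tag{7}$$
*The remainder $\check\lambda_{\ell,s,j}-\lambda_j-e_{\ell,s,j}$ is both $o_1(\mathsf N^{-1/2})$ and $o_2(n^{-1/2})$. The same holds for $\tilde\lambda_{s,j}-\lambda_j-\mathcal M_{s,j}$ when $s\ge t_2$.*

Call the nodes *homogeneous* if all are active throughout $\mathcal I$, their batch sizes there have ratios tending uniformly to one, and each has equal observation weights with $p/M\to\mathsf c$.

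**Lemma 7** (The weights are known in advance). *There are a round $s_0\ge t_3$ with $\varrho_{s_0,t}\to0$ and $\mathcal F_{s_0}$-measurable weights $\omega^*$ such that $\mathbb E|\omega_{\ell,s,j}-\omega^*_{\ell,s,j}|\to0$ uniformly in $s_0<s\le t$. If the nodes are homogeneous and $\eta|\mathcal I|\gg\log p$, one can take $\omega^*=1/L$.*

**Theorem 1** (Asymptotic normality). *Under Assumptions 1–4, $\mathsf v_j^2\asymp1/\mathsf N$ and*
$$\Bigl(\frac{\tilde\lambda_{t,j}-\lambda_{t,j}}{\mathsf v_j}\Bigr)_{j\le k}\xrightarrow{d}\mathcal N(0,I_k).$$
*If $\mathsf N\mathsf v_j^2\to\Omega_j^2$ in probability for constants $\Omega_j$, and $\sqrt{\mathsf N}(\lambda_{t,j}-\lambda_j^\infty)\to0$, then*
$$\sqrt{\mathsf N}\,(\tilde\lambda_{t,j}-\lambda_j^\infty)_{j\le k}\xrightarrow{d}\mathcal N\bigl(0,\operatorname{diag}(\Omega_j^2)\bigr).$$
*If the nodes are homogeneous, $\eta|\mathcal I|\gg\log p$ and $(\lambda_{t,j},\sigma_t^2)\to(\lambda,\sigma^2)$, then $\mathsf N\mathsf v_j^2$ does converge in probability, to*
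$$\Omega_j^2=\frac{2\lambda^2(\lambda+\sigma^2)^2(\lambda+\mathsf c\sigma^2)^2}{(\lambda^2+2\mathsf c\sigma^2\lambda+\mathsf c\sigma^4)^2}. \tag{8}$$

**Remark 2** (Two necessary corrections). In both examples the clipping interval is a single point, so the weights are uniform.

(a) YHZL allow the schedule to depend on past data, but the theorem then fails. Take two identical nodes and $\beta_s=1/2$. Use both in every round, except that the last round uses only one if $\tilde\lambda_{t-1}\le\lambda$. By Lemma 6, the normalized error tends to $(Z_1+bZ_2)/\sqrt{1+b^2}$, with independent standard normal $Z_1,Z_2$. Here $b^2=3$ if $Z_1>0$, and $b^2=6$ otherwise. This limit has positive mean.

(b) YHZL assert convergence of $\mathsf N\mathsf v_j^2$, and formula (8), whenever the batch profile converges. Both can fail. Take $\beta_s=1$ and batch sizes $n,2n,3n$, and alternate the active sets $\{1,2,3\}$ and $\{1,3\}$. The mean batch size is always $2n$. When $p\max w_i$ is small, each $\vartheta^2$ is close to $2(\lambda+\sigma^2)^2$, which bounds (8) for every $\mathsf c$. But $\mathsf N\mathsf v_j^2$ alternates between about $11/9$ and $4/3$ times that number. Their own derivation of (8) assumes a common aspect ratio and asymptotically optimal weights.

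## 5 Discussion

The spectral content of the theorem is that $(x_i(m)-A_i)^{-1}$ stays close to $mI$ along the stream. The single parameter $m$ gives the threshold, the outliers and the transfer map. Working in $L^q$ with $q>2$ also gives the delocalization that removes the fourth cumulant from the variance. We have not treated a growing number of nodes, or schedules that violate Assumption 3.

## References

Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 1704–1721.

Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 494–521.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170, 847–889.

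Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Lee, S., Zou, F. and Wright, F. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38, 3605–3629.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 1617–1642.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 698–712.

Silverstein, J. and Choi, S. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

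von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. arXiv:1906.10677.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 3081–3111.

Yan, L., Hu, J., Zhang, Y. and Li, X. (2026). Distributed online estimation of spiked eigenvalues with adaptive weighting under persistent aspect ratio heterogeneity. arXiv:2608.19045.

## A Proofs for Section 4.1

### A.1 Standard tools

For martingale differences $\xi_i$, $a>1$ and $b=\min(a,2)$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) gives
$$\Bigl\|\sum\xi_i\Bigr\|_{L^a}\le C\Bigl(\sum\|\xi_i\|_{L^a}^b\Bigr)^{1/b}. \tag{9}$$
Applying this coordinate by coordinate gives the first formula below. The second, for real symmetric matrices, is a direct expansion:
$$\|z^\top Bz-\operatorname{tr}B\|_{L^q}\le C\|B\|_F,\qquad \operatorname{Cov}(z^\top Bz,z^\top B'z)=2\operatorname{tr}BB'+K_4\sum_aB_{aa}B'_{aa}. \tag{10}$$
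For any number $N$ of vectors satisfying Assumption 1, Srivastava and Vershynin (2013, Proposition 1.3 and Corollary 1.4) show that
$$\mathbb E\Bigl\|\frac1N\sum_{i\le N}z_iz_i^\top\Bigr\|\le C(1+p/N). \tag{11}$$

We also use the *residual bound*. If $S$ is symmetric, $y$ is a unit vector and $\|(S-x)y\|\le\delta$, then $S$ has an eigenvalue within $\delta$ of $x$. If all other eigenvalues are at distance at least $c$ from $x$, its eigenvector is $\pm y+O(\delta)$.

### A.2 The attenuation law

**Proof of Lemma 1.** Since $x=(1+g)/m$ decreases up to $m_*$, Assumption 2 gives
$$\frac{m_*}{m_{M,k}}\ge\frac{1+g(m_*)}{1+g(m_{M,k})}\ge1+3c_0$$
for a constant $c_0>0$. Take $m^\circ=(1+c_0)m_{M,k}$ and $m^+=(1+2c_0)m_{M,k}$. For $m\le m^+$ we have $pw_im\le m/m_*\le1-c$ and $\kappa_i\le(m/m_*)^2\le1-c$.

As $\sum w_i\to1$, it follows that $g\asymp m$, $g'\asymp1$, $m_{M,j}\asymp1$ and $w_i\le C/p$. By (1), $x_i'\le-c$, which also separates the $\Phi_j$. For late $i$ the omitted weights sum to $o(1)$, so $m_{i,j}=m_{M,j}+o(1)$.

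On a fixed neighbourhood of $m_{i,j}$ these functions have bounded derivatives of each order, and $(x_i/g_i')'\le x_i'/g_i'\le-c$. Thus $\chi_i'\asymp1$, and Taylor's formula proves (4) when $|y|+|\sigma^2-1|$ is small. Otherwise (4) follows from $\chi_i^{-1}(b)\le Cb$, which holds because $\kappa_i\le Cg_i$ on $(0,m^+]$. ∎

**Proof of Lemma 2.** Let $m=m^+$, fix $\nu\in(0,1)$, and define
$$\Psi(A)=\min\Bigl\{y+\frac\nu p\operatorname{tr}(y-A)^{-1}:\ y>\|A\|,\ \operatorname{tr}(y-A)^{-1}\le pm\Bigr\}.$$
The penalty, similar to the regularizer of Allen-Zhu, Liao and Orecchia (2015), replaces the regularity shifts of Chafaï and Tikhomirov. Clearly $\|A\|\le\Psi(A)$ and $\Psi(0)\le1/m+\nu m$.

Let $y$ be the minimizer for $A_{i-1}$, and let $R=(y-A_{i-1})^{-1}$. The right derivative at $y$ is nonnegative, so $\operatorname{tr}R^2\le p/\nu$. Put $Q_i=z_i^\top R^2z_i/\operatorname{tr}R^2$, which has conditional mean one and bounded $L^q$ norm. By (10) and $\sum(w_i\sqrt p)^q\le Cp^{1-q/2}$, with probability tending to one,
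$$\max_i\,w_i\bigl(|z_i^\top Rz_i-\operatorname{tr}R|+Q_i\|R\|\bigr)=o(1).$$

On this event $1-w_iz_i^\top Rz_i\ge1-pw_im-o(1)>0$, so $y>\|A_i\|$. For $b=(1+\nu)d_iQ_i$, the Sherman–Morrison formula gives
$$\operatorname{tr}(y+b-A_i)^{-1}-\operatorname{tr}R\le\Bigl(\frac{w_iQ_i}{1-w_iz_i^\top Rz_i}-\frac b{1+b\|R\|}\Bigr)\operatorname{tr}R^2\le0.$$
Hence $\Psi(A_i)\le\Psi(A_{i-1})+(1+\nu)d_iQ_i$. By Doob's inequality, the partial sums of $d_i(Q_i-1)$ are uniformly $O_{\mathbb P}(p^{-1/2})$. So $\|A_i\|\le x_i(m)+C\nu+o_{\mathbb P}(1)$ for all $i$, and $\nu$ is arbitrary. ∎

**Proof of Lemma 3.** Allow $m$ to be complex, within a small fixed distance of $[c,m^\circ]$. Then $R_i$ is bounded on $G_i$, and $\tilde R=(x_i-A_{i-1})^{-1}$ is bounded on $G_{i-1}$.

**Step 1 (one observation).** Drop the index $i$ from $w,d,z$. On $G_i$,
$$\tilde R=R_{i-1}-d\tilde R^2+O(w^2),\qquad R_i=\tilde R+f\tilde Rzz^\top\tilde R,\qquad f=\frac w{1-wz^\top\tilde Rz}.$$
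Here $f=w(1+wz^\top R_iz)=O(w)$, because $w\|z\|^2\le\|A_i\|\le C$. The definition of $d$ gives $f-d=fd\,(z^\top\tilde Rz-pm)$. So, with $B=\tilde RH\tilde R$,
$$\operatorname{tr}H(R_i-R_{i-1})=d\,(z^\top Bz-\operatorname{tr}B)+\bigl\{(f-d)z^\top Bz+O(w^2)\bigr\}.$$
Let $\xi_i$ be the first term times $1_{G_{i-1}}$ plus the second term times $1_{G_i}$. The first part is conditionally centred. By (10) and Cauchy–Schwarz,
$$\|\xi_i\|_{L^q}\le Cw_i,\qquad \bigl|\mathbb E[\xi_i\mid z_1,\dots,z_{i-1}]\bigr|\le Cw_i\Bigl(p^{-1/2}+1_{G_{i-1}}\Bigl|\tfrac1p\operatorname{tr}R_{i-1}-m\Bigr|\Bigr).$$

**Step 2 (summation).** Since $R_0=mI$, we have $\operatorname{tr}H(R_i-m)=\sum_{h\le i}\xi_h$ on $G_i$. Let $E_i$ be the supremum over $H$ of the first norm in the lemma. Apply (9) to the centred $\xi_h$, noting that $\sum w_h^2\le C/p$ and that $H=I/p$ is admissible. This gives
$$E_i\le Cp^{-1/2}+C\sum_{h\le i}w_hE_{h-1}.$$
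As $\sum w_h\le1$, Gronwall's inequality yields $E_i\le Cp^{-1/2}$.

Cauchy's formula gives the same bound for the derivative in $m$. By (1), that derivative is $\partial_m(R_i-m)=(1-\kappa_i)m^{-2}R_i^2-I$. ∎

In the rest of this appendix, $S_s$ denotes $S_{\ell,s}$ multiplied by the factors $1-\alpha_{s'}$ of the node's later activations. For $s\ge t_0$ the multiplier is $1-o(1)$, and it changes neither eigenvectors nor iterates. Observation $i$ now has weight $w_i$ in every $S_s$ that contains it, so $S_s$ increases with $s$.

**Proof of Lemma 4.** Put $\tilde S=\Sigma^{1/2}A_i\Sigma^{1/2}$. We have $\|\Sigma_s^{1/2}-\Sigma^{1/2}\|\le C\|\Sigma_s-\Sigma\|$. Summing over batches and using (11) gives $\mathbb E\max_s\|S_s-\tilde S\|\le C\Delta$. We may therefore assume that this maximum is $o(\mathsf N^{-1/2})$ on $\mathcal E$.

Take $m=m_{i,j}$, drop the index $i$, and put $y=\Sigma^{-1/2}Rv_j$. Then $\|y\|\asymp1$ on $\mathcal E$. Write $\approx$ for equality up to $O(p^{-1/2})$ in $L^q$ on $\mathcal E$. Since $AR=xR-I$ and $xm\lambda_j=1+\lambda_j$, Lemma 3 gives
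$$\Sigma^{1/2}(\tilde S-x)y=x(\Sigma-I)(R-m)v_j\approx0,$$
$$y^\top\Sigma y=v_j^\top R^2v_j\approx\frac{m^2}{1-\kappa},$$
$$y^\top y=v_j^\top R^2v_j-\sum_l\frac{\lambda_l}{1+\lambda_l}(v_l^\top Rv_j)^2\approx\frac{m^2}{1-\kappa}-\frac{m^2}{1+g}.$$
The ratio of the last two right-hand sides is $(1+g)/(g+\kappa)=\chi_i(\lambda_j)$. Lemma 3 also gives $v_l^\top y\approx0$ for $l\ne j$. Summing its bound over coordinates gives
$$\mathbb E\,1_{\mathcal E}\|\Sigma^{1/2}y-mv_j\|_\infty^q\le Cp^{1-q/2}\to0.$$

By the residual bound, $\tilde S$ has an eigenvalue $\Phi_j+o_{\mathbb P}(1)$ for each $j\le k$. By the minimax principle, its eigenvalue of index $k+1$ is at most $\|A_i\|\le\Phi_k-c$. This proves (5) at $s=t_0$ and $s=t$, and monotonicity proves it in between. The residual bound now gives $\hat u_{s,j}=\pm y/\|y\|+o_2(\mathsf N^{-1/2})$, and (6) follows. ∎

### A.3 The iteration

Here we count only the rounds in which the node is active. We use the classical description of orthogonal iteration as power iteration on exterior powers.

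**Proof of Lemma 5.** If the unit vector $y$ is independent of batch $s$, then $\mathbb E\|(\hat S_{\ell,s}-\Sigma_s)y\|^2\le Cp/n$. Hence
$$\mathbb E\|(S_s-S_{s-1})y\|^2\le Cn/p. \tag{12}$$
Put $\delta_s=\max_{j\le k}\|(S_s-S_{s-1})\hat u_{s-1,j}\|$. Since $n|\mathcal I|\ll p$, we may assume $\max_{\mathcal I}\delta_s=o(1)$ on $\mathcal E$. Since $n\ll\sqrt p$, we may also assume $\delta_s\le\varepsilon:=p^{-1/5}$ in the first $\log^3p$ rounds of $\mathcal I$. Call such a round *regular* if this bound and (5) hold in it.

Let $\theta^j_s\in[0,\pi/2]$ be the angle between $\hat u_{s,1}\wedge\dots\wedge\hat u_{s,j}$ and the wedge of the first $j$ columns of $U_{\ell,s}$. The former is the top eigenvector of $\Lambda^jS_s$, and it moves by $O(\delta_s)$ in round $s$. The latter is multiplied by $\Lambda^jS_s$. This shrinks the tangent of the angle by a factor at most $\mu_{s,j+1}/\mu_{s,j}\le\xi<1$. Therefore
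$$\theta^j_s\le\theta^j_{s-1}-c\min\bigl(\theta^j_{s-1},\tfrac\pi2-\theta^j_{s-1}\bigr)+C\delta_s. \tag{13}$$

Fix a large constant $K$. During regular rounds, an angle at most $\pi/2-K\varepsilon$ falls below $K\varepsilon$ in $O(\log p)$ steps and stays there. Apply Lemma 8 below on $\lceil\log p\rceil$ consecutive blocks, for $j=1,\dots,k$ in turn. With probability tending to one, all the angles are at most $K\varepsilon$ after $O(\log^2p)$ rounds.

From then on, (13) reads $\theta^j_s\le(1-c)\theta^j_{s-1}+C\delta_s$. By (12), $\|\theta_s^j1_{\mathcal E}\|_{L^2}\le C\sqrt{n/p}=o(\mathsf N^{-1/2})$ for $s\ge t_1$. Column $j$ is within $C(\theta^j_s+\theta^{j-1}_s)$ of $\pm\hat u_{s,j}$, where $\theta^0=0$. ∎

It remains to show that an angle cannot stay near $\pi/2$. As in Pemantle (1990), noise prevents this. A single fresh observation supplies enough of it.

**Lemma 8** (Escape). *Let $T=\lceil C_0\log p\rceil$ with $C_0$ large. Suppose that $\theta^{j-1}\le K\varepsilon$ in a regular round. With conditional probability at least $c$, one of the next $T$ rounds is irregular or has $\theta^j\le\pi/2-K\varepsilon$.*

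**Proof.** Number the given round $0$, condition on the past, and let $\mu_l,\hat u_l$ be the eigenpairs of $B=S_0$. By (13) we may assume $\theta_0^j>\pi/2-K\varepsilon$. The wedge $\mathbf u$ of the first $j$ columns then satisfies
$$\mathbf u=\mathbf u_0+O(\varepsilon),\qquad \mathbf u_0=\hat u_1\wedge\dots\wedge\hat u_{j-1}\wedge u,$$
for a unit vector $u\perp\hat u_1,\dots,\hat u_j$. Put $\mathbf a=\hat u_1\wedge\dots\wedge\hat u_j$.

**Step 1 (isolating one observation).** Let $X$ be the next observation and $w\asymp1/p$ its weight. Put $S=B+wXX^\top$ and $B_h=S_h-wXX^\top$. Then $B_h$ is independent of $X$, and $S_h-S=B_h-B$.

Let $\mathbf B,\mathbf B_h,\mathbf S,\mathbf S_h$ be the $j$-th exterior powers divided by $\mu_1\cdots\mu_j$. Let $\mathbf C,\mathbf C_h$ be $\Lambda^{j-1}B,\Lambda^{j-1}B_h$ with the same divisor. Let $J$ be contraction with $\sqrt wX$, so that $J^*\mathbf y=\sqrt wX\wedge\mathbf y$. For $j=1$, simply $J=\sqrt wX^\top$ and $\mathbf C_h=1/\mu_1$. Multilinearity gives
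$$\mathbf S_h-\mathbf B_h=J^*\mathbf C_hJ,\qquad \mathbf S-\mathbf B=J^*\mathbf CJ.$$

Write $\tilde O(b)$ for a quantity bounded by $b\log^Cp$ whenever rounds $1,\dots,T$ are regular, outside an event of conditional probability $o(1)$. The matrices $B_h,S,S_h$ lie between $B$ and $S_T$. In regular rounds the top $k$ eigenvalues of these two differ by $O(T\varepsilon)$. So $J$ and $\mathbf C_h$ are bounded, and so is every product of at most $T$ factors $\mathbf B,\mathbf B_h,\mathbf S,\mathbf S_h$. Markov's inequality gives two rules.

* If $\mathbf y$ is independent of $X$, then $J\mathbf y=\tilde O(\sqrt w\|\mathbf y\|)$.
* Let $\mathbf y$ be a wedge of vectors determined by $X$ and the past. Dropping the subscripts in such a product applied to $\mathbf y$, or in $\mathbf C_h\mathbf y$, costs $\tilde O(\varepsilon\|\mathbf y\|)$. To see this, telescope from the right and apply (12) to the other new observations.

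Note that $J$ and $J^*$ map wedges to wedges.

**Step 2 (removing the other observations).** Put $f=\langle\mathbf a,\mathbf S_T\cdots\mathbf S_1\mathbf u\rangle$ and $f_0=\langle\mathbf a,\mathbf B_T\cdots\mathbf B_1\mathbf u\rangle$. Telescoping twice gives
$$f-f_0=\sum_{h\le T}\langle J\mathbf a_h,\ \mathbf C_hJ\mathbf B_{h-1}\cdots\mathbf B_1\mathbf u\rangle,$$
$$\mathbf a_h:=\mathbf S_{h+1}\cdots\mathbf S_T\mathbf a=\mathbf B_{h+1}\cdots\mathbf B_T\mathbf a+\sum_{i>h}\mathbf S_{h+1}\cdots\mathbf S_{i-1}J^*\mathbf C_iJ\,\mathbf B_{i+1}\cdots\mathbf B_T\mathbf a .$$
By the two rules, both arguments of each inner product are $\tilde O(\sqrt w)$. Dropping all subscripts on operators and replacing $\mathbf u$ by $\mathbf u_0$ changes each argument by $\tilde O(\varepsilon\sqrt w)$. Thus
$$f-f_0=\sum_{h\le T}\langle J\mathbf S^{T-h}\mathbf a,\ \mathbf CJ\mathbf B^{h-1}\mathbf u_0\rangle+\tilde O(\varepsilon w).$$

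**Step 3 (evaluating the sum).** By the residual bound, the top eigenpairs of $S$ are $\mu_l'=\mu_l+\tilde O(\sqrt w)$ and $\hat u_l'=\hat u_l+\tilde O(\sqrt w)$. In particular $X^\top\hat u'_l=\tilde O(1)$. Put $\mathbf a'=\hat u_1'\wedge\dots\wedge\hat u_j'$.

For $h\le T/2$ we have $\mathbf S^{T-h}\mathbf a=(1+\tilde O(\varepsilon))\mathbf a'+O(p^{-2})$. Terms with $h>T/2$ are negligible, since $\|\mathbf B^h\mathbf u_0\|\le\xi^h$. Put $y=(\mu_j-B)^{-1}u$, with inverses here and below taken on $\hat u_j^\perp$. Summing the geometric series gives, up to $\tilde O(\varepsilon w)$,
$$f-f_0=\langle J\mathbf a',\ \mathbf CJ(\hat u_1\wedge\dots\wedge\hat u_{j-1}\wedge\mu_jy)\rangle=w\,(X^\top\hat u_j')(X^\top y).$$
For the last equality, expand both contractions and replace the uncontracted $\hat u_l'$ by $\hat u_l$. Only one term survives, because $By\perp\hat u_1,\dots,\hat u_j$.

The eigenvector equation for $S$ gives
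$$\bigl\{1-wX^\top(\mu_j'-B)^{-1}X\bigr\}X^\top\hat u_j'=(\hat u_j^\top\hat u_j')\,X^\top\hat u_j .$$
By (10), the expression in braces equals $b+\tilde O(\varepsilon)$ for a bounded number $b$ determined by the past. Hence
$$bf/w=bf_0/w+Z+\tilde O(\varepsilon),\qquad Z=(X^\top\hat u_j)(X^\top y).$$

**Step 4 (anti-concentration).** We have $\|y\|\asymp1$ and $K_4>-2$, so (10) gives $\operatorname{Var}Z\ge c$ and $\|Z\|_{L^q}\le C$. By the Paley–Zygmund argument, $\mathbb P(|Z+a|\ge c)\ge c$ for every real $a$. Since $f_0$ is independent of $X$, with probability at least $c-o(1)$ either some round is irregular or $|f|\ge c/p$.

If all the rounds are regular and all the angles exceed $\pi/2-K\varepsilon$, each $\mathbf S_h$ multiplies the norm of the iterate by at most $\xi+o(1)$. Then $|f|\le p^{-2}$, which excludes the second alternative. ∎

## B Proofs for Section 4.2

**Proof of Lemma 6.** By Lemma 5 and (3), the estimates (6) hold with $u_j$, $\Sigma_s$ and $\chi_{\ell,s}$ in place of $\hat u_{s,j}$, $\Sigma$ and $\chi_i$. The covariance formula in (10) then gives (7), since the $K_4$ term is at most $C\|\Sigma_s^{1/2}u_j\|_\infty^2$.

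By (9) and (10), $e=e_{\ell,s,j}$ is conditionally centred, with conditional $L^q$ norm at most $Cn^{-1/2}$. Likewise $\|\check\sigma^2-\sigma_s^2\|_{L^2}\le Cp^{-1/2}$. So (4) gives
$$|\check\lambda_{\ell,s,j}-\lambda_j-e|\le C\min(|e|,e^2)+o_2(\mathsf N^{-1/2}).$$
The minimum has mean $O(1/n)=o(\mathsf N^{-1/2})$. Its second moment is at most $\mathbb E|e|^q=o(1/n)$. This proves the local claim.

For the global claim, unroll the server recursion and average the local remainders. For any weights, $\kappa\le pg^2$, so $\chi(\lambda)\ge\lambda/p$. Hence $\|\check\lambda\|_{L^2}\le Cp$ in every round. The rounds up to $t_1$ therefore contribute $O(p\varrho_{t_1,t_2})$, which is negligible. ∎

**Proof of Lemma 7.** Fix $\ell$ and $j$. For an activation $h>t_2$, let $h^-$ be the preceding one, and put $a_h=\vartheta^2_{\ell,h,j}/n_h^\ell\asymp1/n$. By Lemma 6, the bracket in the recursion for $V$ equals
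$$(1-\rho)(e_h-e_{h^-})^2+\rho(e_h-\mathcal M_{h-1})^2+o_1(1/n).$$
By (9), $\|\mathcal M_h\|_{L^q}\le C\sqrt{\beta/n}$. Expand the squares. The cross terms, and the terms $e^2$ minus their conditional means, form martingale difference sequences with $L^{q/2}$ norms $O(1/n)$.

For $s\ge t_3$, unroll $V_{\ell,s}$ back to round $t_2$. Let $b_0$ be the coefficient of $V_{\ell,t_2}$, and $b_h$ that of the bracket in round $h$. Then $\max b_h\le C\eta$, whereas $\sum b_h\ge c\min(1,\eta\log^3p)\gg\eta$. So (9) and (7) give, uniformly in $s$,
$$V_{\ell,s}=(1+o_{\mathbb P}(1))\Bigl\{b_0V_{\ell,t_2}+\sum_{t_2<h\le s}b_h\bigl(a_h+(1-\rho)a_{h^-}+\rho\mathcal M_{h-1}^2\bigr)\Bigr\}. \tag{14}$$
The weights are Lipschitz functions of the $\log V_{\ell,s-1}$, so relative approximations of $V$ suffice.

If $\beta\to0$, the terms $\mathcal M^2$ are negligible. The rest of the expression in braces is $\mathcal F_{t_2}$-measurable. Take $s_0=t_3$.

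If $\beta$ is constant, (14) shows that $V_{\ell,s}\gg\eta/n$ in probability. One update changes $V$ by at most $C\eta V+O_{\mathbb P}(\eta/n)$. Hence $V_{\ell,s}/V_{\ell,t-D}\to1$ in probability for $t-D\le s\le t$ and each fixed $D$. The same holds if $D\to\infty$ slowly enough. Take $s_0=t-D$.

In the homogeneous case, $V_{\ell,t_2}=O_{\mathbb P}(p^2)$ and $b_0\le e^{-c\eta|\mathcal I|}$, so the first term in (14) is negligible. The sum is asymptotically the same for every node, which gives $\omega^*=1/L$. ∎

**Proof of Theorem 1.** We have $\vartheta\asymp1$ and $1/L\le\sum_\ell\omega_{\ell,s,j}^2\le1$, so $\mathsf v_j^2\asymp1/\mathsf N$. By Lemma 6 and (3),
$$\tilde\lambda_{t,j}-\lambda_{t,j}=\mathcal M_{t,j}+o_{\mathbb P}(\mathsf N^{-1/2}).$$

Define $\mathcal M_j^*$ and $\mathsf v_j^*$ by discarding the rounds $s\le s_0$ and replacing $\omega$ by $\omega^*$. The discarded variance is $O(\varrho_{s_0,t}^2/\mathsf N)$. Both sets of weights are predictable, so orthogonality of the increments and Lemma 7 give
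$$\|\mathcal M_{t,j}-\mathcal M_j^*\|_{L^2}=o(\mathsf N^{-1/2}),\qquad \mathsf v_j/\mathsf v_j^*\xrightarrow{\mathbb P}1.$$

Fix $a\in\mathbb R^k$. Since $\mathsf v_j^*$ is $\mathcal F_{s_0}$-measurable, $\sum_ja_j\mathcal M_j^*/\mathsf v_j^*$ is a sum of martingale differences, one for each observation after round $s_0$. By (7), their conditional variances sum to $\|a\|^2+o_{\mathbb P}(1)$. Their absolute $q$-th moments sum to at most
$$C\mathsf N^{q/2}n^{1-q}\sum_{s>s_0}\gamma_s^q\le C\mathsf N^{q/2}(\beta/n)^{q-1}\le C\mathsf N^{1-q/2}\to0.$$
Under these two conditions the martingale central limit theorem gives the limit $\mathcal N(0,\|a\|^2)$ (Hall and Heyde, 1980, Corollary 3.1; a constant limiting variance needs no nesting condition). The Cramér–Wold device proves the first assertion, and Slutsky's lemma proves the second.

In the homogeneous case $\omega^*=1/L$. The formula for $\chi$ with equal weights shows that every $\vartheta^2_{\ell,s,j}$ tends to the right side of (8). The definition of $\mathsf N$ then gives $\mathsf N\mathsf v_j^2\to\Omega_j^2$ in probability. ∎
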